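# Universal low-speed dynamics in semilinear single-track vehicle models with distributed tyre friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the semilinear single-track models of Romano, Aamo, Åslund and Frisk can emulate, to any accuracy, every finite-dimensional $C^1$ flow that points into a ball. The setting is unsteered running at low longitudinal speed $v_x$, with rigid or flexible tyre carcass, no micro-damping or viscous term, a regularisation parameter at most $v_x^2$, and a dynamic index different from one. The chassis and the locally Lipschitz friction laws are otherwise arbitrary, and remain fixed. Starting from $C^1$ contact pressures that are positive inside the patch, at every sufficiently low speed a change of size $O(v_x)$ on one axle creates an open set of motions whose slow modulation is an approximate orbit of the given flow for all future times. Chaos, arbitrarily many coexisting attractors, and attractors of arbitrarily large dimension follow. Without regularisation, one profile serves all flows: a generic profile in the little Hölder class of any exponent below one emulates each of them at suitable speeds. A stability result for rigid tyres with decreasing pressure shows that neither the order $v_x$ nor the range of Hölder exponents can be improved in general.

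**Keywords.** Single-track model; distributed friction; micro-shimmy; contact pressure; realisation of vector fields; chaos

## 1 Introduction

A rolling tyre stores its recent lateral motion in the deformation of its contact patch. At low speed this memory can excite small vibrations of the whole vehicle, known as *micro-shimmy*. Their onset has been located by spectral methods for cars and car-trailer combinations [2, 3]. For a towed wheel, bistability has been studied by continuation [4], and chaotic motion has been found with a rigid wheel [5].

Romano, Aamo, Åslund and Frisk [1] coupled the single-track vehicle to the distributed *Friction with Bristle Dynamics* (FrBD) model [6]. They proved global well-posedness under structural hypotheses, and derived a spectral stability test. Their simulations show simple oscillations, and lead them to suggest that the shape of the contact pressure may matter little for stability [1, Sect. 5.1]. Later work justifies a two-state approximation near equilibria at high speed [7], and constructs stabilising feedback laws [8]. It is natural to ask whether the well-posedness theory can be improved to a description of the low-speed motions, such as convergence to equilibria or cycles, or a bound on the dimension of attractors that is uniform in the pressure.

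The present paper shows that no such description holds for the whole family, even for one fixed vehicle and for pressures uniformly close to a constant, exponential or parabolic profile. It considers unsteered vehicles without micro-damping or viscous terms, whose dynamic index $I_z/(ml_1l_2)$ differs from one, and whose regularisation parameter is at most $v_x^2$. There are three contributions. First, at each sufficiently low speed, a pressure ripple of size $O(v_x)$ makes the micro-shimmy envelope approximately follow any prescribed finite-dimensional flow. Second, without regularisation, a generic little Hölder profile does so for all flows, only the speed being varied. Third, both statements are sharp: for some vehicles, ripples of size $c_0v_x$ and small Lipschitz perturbations leave straight running exponentially stable.

Realisation theorems are known for parabolic equations [9, 10], delay equations [11], Lotka–Volterra systems [12] and potential wells [13]. There, the nonlinear terms are designed to fit the target. Networks have also been emulated by one delay equation with time-modulated feedback gains [14]. Here the system is autonomous and its nonlinearity is fixed by the friction law. The only freedom is a small change in one nonnegative weight of unit integral. The proof borrows three ideas: the approximation argument for neural networks of [15], the assembly of quadratic interactions into circuits as in [16], and classical averaging and singular perturbation [17]. No earlier proof of chaos or of high-dimensional attractors for the models of [1] appears to be available.

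The rest of the paper has the following structure. Section 2 recalls the models, and Sect. 3 states the results. Section 4 proves universality for a finite-dimensional envelope equation, and Sect. 5 draws conclusions. The passage from the envelope to the vehicle and the remaining proofs are given in Appendix A.

### Notation

The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The norms of $L^2(0,1)$ and $L^\infty(0,1)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Integrals without limits are taken over $\xi\in(0,1)$. A bar denotes complex conjugation, and an asterisk the conjugate transpose. The state spaces are
$$\mathcal X=\mathbb R^2\times L^2((0,1);\mathbb R^2),\qquad \mathcal Y=\mathbb R^2\times\{z\in H^1((0,1);\mathbb R^2): z(0)=0\}.$$
The set of pressure profiles is $\mathcal P=\{p\in C^0([0,1]):p\ge0,\ \int p=1\}$. Physical units are fixed throughout.

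## 2 Semilinear single-track models

Section 2.1 gives the equations, and Sect. 2.2 rewrites them in the form used in the proofs.

### 2.1 Model equations

With zero steering, the lateral velocity $v_y$ and the yaw rate $r$ satisfy
$$m\dot v_y=-(F_{y1}+F_{y2})-mv_xr,\qquad I_z\dot r=-(l_1F_{y1}-l_2F_{y2}),\qquad F_{yi}=F_{zi}\sigma_{0,i}\int p_iz_i. \tag{1}$$
The bristle deflection of axle $i\in\{1,2\}$ obeys
$$\partial_tz_i+V_i\partial_\xi z_i=-a_i\Bigl(z_i-\psi_i\int p_iz_i\Bigr)+\psi_iV_i\int p_i\partial_\xi z_i+2\phi_iv_i,\qquad z_i(0,t)=0, \tag{2}$$
where
$$v_1=v_y+l_1r,\qquad v_2=v_y-l_2r,\qquad V_i=\frac{v_x}{L_i},\qquad a_i=\frac{\sigma_{0,i}\sqrt{v_i^2+\varepsilon}}{\mu_i(v_i)}.$$
The mass $m$, inertia $I_z$, axle distances $l_i$, contact lengths $L_i$, loads $F_{zi}$ and micro-stiffnesses $\sigma_{0,i}$ are positive. The friction coefficients $\mu_i$ are positive and locally Lipschitz, $p_i\in\mathcal P$, and $\varepsilon\ge0$ is the regularisation parameter. Finally, $\psi_i\in[0,1)$ and $\phi_i=1-\psi_i$.

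For $\psi_i>0$ this is the flexible-carcass model of [1], with its nonlocal term integrated by parts. For $\psi_i=0$ it is the rigid-carcass model with $\sigma_{1,i}=\sigma_{2,i}=0$, in which case the Dahl, LuGre and FrBD laws agree.

### 2.2 Memory variables and vibration modes

Set $k_i=2\phi_iF_{zi}\sigma_{0,i}$, $\mathbf K=\operatorname{diag}(k_1,k_2)$, and
$$y_i=\frac1{2\phi_i}\int p_iz_i,\qquad \zeta_i=z_i-2\phi_iy_i,\qquad w_i=V_i\partial_\xi z_i,\qquad q_i=\int p_iw_i.$$
The right-hand side of (2) is $-a_iz_i+u_i$, with $u_i=2\phi_iv_i+\psi_i(2\phi_ia_iy_i+q_i)$. Writing $v=(v_1,v_2)$ and $y=(y_1,y_2)$, it follows that
$$\dot v=-\mathbf W\mathbf Ky-v_xr\begin{bmatrix}1\\1\end{bmatrix},\qquad \dot y_i=v_i-\phi_ia_iy_i-\tfrac12q_i, \tag{3}$$
$$\partial_tw_i+V_i\partial_\xi w_i=-a_iw_i,\qquad w_i(0,t)=u_i, \tag{4}$$
$$\partial_t\zeta_i+V_i\partial_\xi\zeta_i=-a_i\zeta_i+q_i,\qquad \zeta_i(0,t)=-2\phi_iy_i, \tag{5}$$
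with the positive definite matrix
$$\mathbf W=\frac1m\begin{bmatrix}1&1\\1&1\end{bmatrix}+\frac1{I_z}\begin{bmatrix}l_1^2&-l_1l_2\\-l_1l_2&l_2^2\end{bmatrix}.$$

**Lemma 2.1 (Well-posedness).** *For $p_1,p_2\in\mathcal P$, Eqs. (1)–(2) generate a continuous local semiflow $\Phi^t$ on $\mathcal Y$, whose solutions are $C^1$ in $\mathcal X$. A solution continues as long as $v$ stays bounded. On bounded subsets of $\mathcal Y$, the semiflow is also continuous for the norm of $\mathcal X$.*

*Proof.* See Appendix A.1. ∎

For $C^1$ pressures, these solutions are those of [1, Theorem 3.1]. The universality results require
$$I_z\ne ml_1l_2, \tag{H}$$
which holds for the vehicle in [1, Table 2]. Under (H), the symmetric matrix $\mathbf K^{1/2}\mathbf W\mathbf K^{1/2}$ is not diagonal. Hence $\mathbf W\mathbf K$ has eigenvalues $\omega^2,\tilde\omega^2$ with $\omega>\tilde\omega>0$, and its eigenvectors $e,\tilde e$ have no zero entry. They are taken orthonormal for the inner product defined by $\mathbf K$. Put
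$$\beta_i=\frac{\sigma_{0,i}}{\mu_i(0)},\qquad \kappa_i=\frac2\pi\beta_i|e_i|>0.$$
The subscript $\star$ denotes an axle for which $\kappa_i$ is largest. This choice does not depend on the speed or on the pressures.

## 3 Universality and its limits

Section 3.1 states the main results, Sect. 3.2 their dynamical consequences, and Sect. 3.3 their optimality.

### 3.1 Emulation of arbitrary flows

A *target* is a field $Y\in C^1(\mathbb R^n;\mathbb R^n)$, for any $n$, with $x\cdot Y(x)<0$ on $\partial\mathbb B$. Its flow is denoted by $\varphi^t$. After scaling and a cut-off, any compact portion of any $C^1$ field is part of a target.

**Definition 3.1 (Emulation).** A semiflow $\Phi$ *emulates $Y$ with accuracy $\eta$* if there are a time $T>0$, a closed bounded set $\mathcal K$ whose solutions exist for all $t\ge0$, a continuous readout $R$ defined near these solutions, and a continuous map $\iota:\mathbb B\to\mathcal K$, such that

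- (E.1) $\Phi^T(\mathcal K)\subset\operatorname{int}\mathcal K$;
- (E.2) $R(\mathcal K)=\mathbb B$, and $R\circ\iota$ is the identity;
- (E.3) $|R(\Phi^{tT}X)-\varphi^t(R(X))|<\eta$ for all $X\in\mathcal K$ and $t\in[0,1]$.

For the vehicle, the interior is taken in $\mathcal Y$. By (E.1), the estimate (E.3) can be restarted at every multiple of $T$. Thus, if $x(t)$ is the mean of $R(\Phi^{sT}X)$ over $s\in[t,t+\sqrt\eta]$, then
$$\dot x=Y(x)+O(\sqrt\eta),\qquad x(t)=R(\Phi^{tT}X)+O(\sqrt\eta)\qquad\text{for all }t\ge0, \tag{6}$$
for small $\eta$, with constants depending only on $Y$.

**Theorem 3.1 (Universality under a small ripple).** *Assume (H). Let $p_1^0,p_2^0\in\mathcal P\cap C^1([0,1])$, with $p_\star^0>0$ on $(0,1)$. For every target $Y$ and $\eta>0$, there exist $M,v_0>0$ with the following property. For each $v_x\in(0,v_0]$ there is $\hat p\in\mathcal P\cap C^1([0,1])$, with*
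$$\|\hat p-p_\star^0\|_\infty\le Mv_x,\qquad \|\hat p'\|_\infty\le M, \tag{7}$$
*such that (1)–(2) emulates $Y$ with accuracy $\eta$ whenever $0\le\varepsilon\le v_x^2$, the profile $p_\star\in\mathcal P$ satisfies $\|p_\star-\hat p\|_\infty\le v_x$, and the other axle keeps its profile $p_i^0$.*

*The set $\mathcal K$ is compact in $\mathcal X$ and lies in the ball of radius $Mv_x$ of $\mathcal X$. The readout is*
$$R_j=|\Lambda_j/\Lambda_0|^2-2,\qquad j=1,\dots,n, \tag{8}$$
*where $\Lambda_0,\dots,\Lambda_n$ are bounded complex-valued linear functionals on $\mathcal X$, and $\Lambda_0\neq0$ along the solutions from $\mathcal K$.*

*Proof.* See Appendix A.2. ∎

The motions in $\mathcal K$ are vibrations at frequencies near $\omega$. The readout (8) measures the power in $n$ side bands relative to a carrier.

For $\vartheta\in[0,1]$, let $\mathcal P^\vartheta$ be the closure of $\mathcal P\cap C^1([0,1])$ in the norm of $C^{0,\vartheta}([0,1])$. It is a complete metric space, and $\mathcal P^0=\mathcal P$.

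**Theorem 3.2 (One profile for all flows).** *Assume (H), $\varepsilon=0$ and $0\le\vartheta<1$. Fix a $C^1$ profile on the axle other than $\star$. There is a dense $G_\delta$ set of profiles $p_\star\in\mathcal P^\vartheta$ with the following property. For every target $Y$ and $\eta>0$, there are arbitrarily small speeds at which (1)–(2) emulates $Y$ with accuracy $\eta$. Here $\mathcal K$ is a compact subset of the unit ball of $\mathcal X$, and $R$ is as in (8).*

*Proof.* Fix a polynomial target with rational coefficients, and an integer $N\ge1$. Let $\mathcal O\subset\mathcal P^\vartheta$ be the interior of the set of profiles for which such an emulation holds with accuracy $1/N$ at some speed below $1/N$.

Positive $C^1$ profiles are dense in $\mathcal P^\vartheta$. For such a profile $p^0_\star$ and small $v_x$, Theorem 3.1 gives $\hat p\in\mathcal O$. Interpolation in (7) yields $\|\hat p-p_\star^0\|_{C^{0,\vartheta}}=O(v_x^{1-\vartheta})$. Hence $\mathcal O$ is dense, and by Baire's theorem so is the intersection of these countably many open sets. Finally, every target is a uniform limit on $\mathbb B$ of rational polynomial targets, whose flows converge by Grönwall's inequality. ∎

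### 3.2 Dynamical consequences

**Corollary 3.1 (Multistability, dimension and chaos).** *Let $N\ge1$. For each property below, there are $Y$ and $\eta$ such that every emulation given by Theorem 3.1 or 3.2 has that property, with $\mathcal K$ metrised by the norm of $\mathcal X$.*

1. *There are $N$ nonempty compact subsets of $\mathcal K$, each satisfying (E.1), whose forward orbits are pairwise disjoint.*
2. *The attractor $\bigcap_{k\ge0}\Phi^{kT}(\mathcal K)$ has Hausdorff dimension at least $N$.*
3. *The map $\Phi^T:\mathcal K\to\mathcal K$ has positive topological entropy.*

*Proof.* See Appendix A.3. ∎

**Remark 3.1.** For a rigid carcass, $C^1$ friction coefficients and $0<\varepsilon\le v_x^2$, the vehicle with $p_\star=\hat p$ meets all the hypotheses of the global existence result [1, Theorem 3.3]. Those hypotheses therefore bound neither the number of attractors nor their dimension, and they do not exclude chaos.

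### 3.3 Optimality

**Proposition 3.1 (Stability below the threshold).** *Let $\psi_1=\psi_2=0$. Let $p_i^0\in\mathcal P$ be Lipschitz and positive on $[0,1]$, with*
$$\operatorname*{ess\,inf}_{(0,1)}\Bigl(-\frac{(p_i^0)'}{p_i^0}\Bigr)>L_i\sqrt{m/I_z},\qquad i\in\{1,2\}. \tag{9}$$
*There exist $c_0,v_0>0$ such that, if $v_x\le v_0$, $\varepsilon\le1$, and $p_i\in\mathcal P$ satisfy $\|p_i-p_i^0\|_\infty\le c_0v_x$, then every solution starting in the intersection of $\mathcal Y$ with the unit ball of $\mathcal X$ decays exponentially in $\mathcal X$.*

*Proof.* See Appendix A.4. ∎

For the chassis and contact lengths of [1, Table 2], the right-hand side of (9) is below $0.09$. Profiles proportional to $\mathrm e^{-\xi}$ therefore qualify.

Proposition 3.1 excludes property 1 of Corollary 3.1 for $N=2$. Thus $Mv_x$ cannot be replaced by $o(v_x)$ in (7). Moreover, (9) is an open condition in the Lipschitz norm, so Theorem 3.2 is false for $\vartheta=1$.

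## 4 The envelope equation

Appendix A.2 shows that a suitable ripple gives the micro-shimmy amplitude $A\in\mathbb C$ the dynamics
$$\dot A=\ell^{\mathrm T}C-\kappa_0|A|A,\qquad \dot C=\mathbf ZC+dA-\kappa|A|C. \tag{10}$$
The complex vector $C$ collects functionals of the tyre deformation. The constants $0<\kappa_0<\kappa$ are imposed by the vehicle, whereas the ripple determines the complex vectors $d,\ell$ and the Hurwitz matrix $\mathbf Z$. This section proves that (10) is universal. A target $Y$ and an accuracy $\eta$ are fixed throughout.

### 4.1 Slaving and averaging

Emulation is unaffected by changes of variables or of the time unit. It is also preserved by appending angles that do not influence the other variables, since $\mathcal K$ can be multiplied by a torus. Two further operations rest on finite-time forms of the theorems of Tikhonov and Bogolyubov.

**Lemma 4.1 (Slaving).** *Consider the finite-dimensional system*
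$$\dot X=F(X,W)+o(1),\qquad h\dot W=-\mathbf D(X)\bigl(W-\Psi(X)\bigr)+o(1).$$
*Assume that all terms are locally Lipschitz, $\Psi$ is $C^1$, $\mathbf D$ is diagonal with entries of real part at least one, and the remainders vanish locally uniformly as $h\to0$. Suppose that $\dot X=F(X,\Psi(X))$ emulates $Y$ on a compact set $\mathcal K$. If $\mathcal K'$ is compact and $\Psi(\mathcal K)\subset\operatorname{int}\mathcal K'$, then for small $h$ the full system emulates $Y$ on $\mathcal K\times\mathcal K'$, with the same $T$, $R$ and $\eta$.*

*Proof.* Restrict $X$ to a compact neighbourhood of the limiting trajectories, and $W$ to a large ball. There, $\Delta=W-\Psi(X)$ satisfies $h\dot\Delta=-\mathbf D\Delta+o(1)$, whence $|\Delta(t)|\le|\Delta(0)|\mathrm e^{-t/h}+o(1)$. By Grönwall's inequality, $X$ converges to the limiting solution, uniformly in the initial state and in $t\le T$. The restrictions are therefore never reached, and $\Delta(T)\to0$. Conditions (E.1) and (E.3) persist by compactness. The new section is $(\iota,\Psi\circ\iota)$. ∎

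**Lemma 4.2 (Averaging).** *Let $\mathbf J$ be diagonal with imaginary entries, let $F$ be locally Lipschitz, and set*
$$F_{\rm av}(X)=\lim_{S\to\infty}\frac1S\int_0^S\mathrm e^{-\mathbf Js}F(\mathrm e^{\mathbf Js}X)\,\mathrm ds.$$
*Suppose that the solutions $X_{\rm av}$ of $\dot X=F_{\rm av}(X)$ from a compact set $\mathcal K$ exist on $[0,T]$. Let*
$$\dot X=h^{-1}\mathbf JX+F(X)+\Delta(t)\quad\text{on }[0,T'],\qquad T'\le T,\qquad X(0)=X_{\rm av}(0)\in\mathcal K.$$
*Then $\mathrm e^{-\mathbf Jt/h}X(t)-X_{\rm av}(t)\to0$ as $h+\|\Delta\|_{L^1(0,T')}\to0$, uniformly in $X(0)$, $T'$ and $t\le T'$.*

*Proof.* The integrand is quasi-periodic. Its mean therefore exists uniformly in the starting point of the averaging window, and locally uniformly in $X$. Freezing $X_{\rm av}$ on short intervals shows that
$$\int_0^t\bigl[\mathrm e^{-\mathbf Js/h}F(\mathrm e^{\mathbf Js/h}X_{\rm av}(s))-F_{\rm av}(X_{\rm av}(s))\bigr]\mathrm ds\to0$$
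uniformly. Subtract the integral equations for $\mathrm e^{-\mathbf Jt/h}X$ and $X_{\rm av}$, and apply Grönwall's inequality. ∎

### 4.2 Three-wave systems

Given distinct positive integers $\nu_1,\dots,\nu_J$ and $b\in\mathbb C^J$, put $\mathcal B(\theta)=\sum_kb_k\mathrm e^{\mathrm i\nu_k\theta}$. Let $Q_k(b)$ be the coefficient of $\mathrm e^{\mathrm i\nu_k\theta}$ in $\frac12\mathcal B^2+|\mathcal B|^2$. A *three-wave system* has the form
$$\dot b_k=\lambda_kb_k+\gamma_kQ_k(b),\qquad \lambda_k\in\mathbb C,\quad\gamma_k\in\mathbb C\setminus\{0\}. \tag{11}$$

**Proposition 4.1 (Universality of three-wave systems).** *Some system (11) emulates $Y$ with accuracy $\eta$. The readout is $R_j=|b_j|^2-2$, and membership of the compact set $\mathcal K$ depends only on the moduli $|b_k|$.*

*Proof.* Translate $Y$ and $\mathbb B$ by $(2,\dots,2)$, so that all coordinates $x_j$ are positive on the ball. Each small parameter below is fixed before the next one is introduced.

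*Step 1.* Let $\varsigma(s)=(1+s^2)/(1+s)^2$. Consider the functions $\varsigma(s(x))$, with $s$ affine and positive on the ball. For each $s_0>0$, their closed linear span contains the derivatives of $\varsigma(s_0+c\cdot x)$ with respect to $c$ at $c=0$. These derivatives are the monomials in $x$, multiplied by derivatives of $\varsigma$ at $s_0$. No derivative of $\varsigma$ vanishes identically, so the span is dense in the continuous functions. This is the argument of [15].

Approximating $Y_j/x_j$ gives a system
$$\dot x_j=x_j\sum_kc_{jk}\,\varsigma(s_k(x)),\qquad s_k(x)=s_{k0}+\sum_js_{kj}x_j,$$
which emulates $Y$ on the ball. After a small perturbation, all $c_{jk}$ are nonzero.

*Step 2.* For small $h_1$, Lemma 4.1 applies to
$$\dot x_j=x_j\sum_k\frac{c_{jk}}{W_k^2(1+s_k^2)},\qquad h_1\dot W_k=-2\Bigl(W_k-\frac{1+s_k}{1+s_k^2}\Bigr).$$
Here $\mathcal K'$ is a large compact cube in the open positive orthant. It is invariant while $x$ is near the ball, so the singularity at $W_k=0$ is never met. Write $W_k=|P_k|^{-2}$ and append the phases of $P_k\in\mathbb C$. The system becomes
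$$\dot x_j=x_j\sum_kc_{jk}|S_k|^2,\qquad h_1\dot P_k=P_k-(1+\mathrm i)S_k\bar P_k,\qquad S_k=\frac{P_k^2}{1+\mathrm is_k(x)}.$$

*Step 3.* Use Lemma 4.1, with a polydisc as $\mathcal K'$, to replace the last identity by
$$h_2\dot S_k=P_k^2-(1+\mathrm is_k(x))S_k+\tfrac12h_2\sum_jc_{jk}x_jS_k.$$
Set $g_{jk}=\frac12c_{jk}-\mathrm is_{kj}/h_2\neq0$. Write $x_j=|B_j|^2$ and append the phases of $B_j$, so that
$$\dot B_j=\sum_kg_{jk}|S_k|^2B_j,\qquad \dot S_k=\frac{P_k^2-(1+\mathrm is_{k0})S_k}{h_2}+\sum_jg_{jk}|B_j|^2S_k.$$

*Step 4.* One more application of Lemma 4.1, again with a polydisc, shows that $Y$ is emulated by
$$\begin{aligned}
\dot B_j&=\sum_kD_{jk}\bar S_k, & h_1\dot P_k&=P_k-(1+\mathrm i)S_k\bar P_k,\\
\dot S_k&=\frac{P_k^2-(1+\mathrm is_{k0})S_k}{h_2}+\sum_jD_{jk}\bar B_j,\qquad & h_3\dot D_{jk}&=-D_{jk}+g_{jk}B_jS_k.
\end{aligned}$$
Assign frequencies and coefficients as follows.

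| Component of $b$ | Frequency $\nu$ | Coefficient $\gamma$ |
|---|---|---|
| $B_j$ | $10^j$ | $1$ |
| $\sqrt{2/h_2}\,P_k$ | $10^{n+k}$ | $-(1+\mathrm i)/h_1$ |
| $S_k$ | $2\cdot10^{n+k}$ | $1$ |
| $D_{jk}$ | $10^j+2\cdot10^{n+k}$ | $g_{jk}/h_3$ |

Adding two of these frequencies produces no decimal carry. The only sums that are again frequencies are therefore $\nu(P_k)+\nu(P_k)=\nu(S_k)$ and $\nu(B_j)+\nu(S_k)=\nu(D_{jk})$. Hence the system has the form (11). ∎

### 4.3 Universality of the envelope

**Proposition 4.2 (Universality of the envelope).** *Let $0<\kappa_0<\kappa$. There exist $\mathbf Z,d,\ell$, with $\mathbf Z$ Hurwitz and $(\mathbf Z,d)$ controllable, such that (10) emulates $Y$ with accuracy $\eta$. The compact set $\mathcal K$ is invariant under multiplication by $\mathrm e^{\mathrm i\theta}$. The readout has the form (8), with complex-linear $\Lambda_j$ and $\Lambda_0\ne0$ along the solutions from $\mathcal K$. Moreover, $\min_{\mathcal K}\int_0^T|A|\,\mathrm dt>0$.*

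*Proof.* Start from the system (11) of Proposition 4.1.

*Step 1: adding a carrier.* Put $\nu_0=0$ and $\mathcal A(\theta)=\sum_{k=0}^J\alpha_k\mathrm e^{\mathrm i\nu_k\theta}$. With $\langle\cdot\rangle$ denoting the mean over $\theta$, consider
$$\dot\alpha_k=\bigl(\hat\lambda_k-\kappa\langle|\mathcal A|\rangle\bigr)\alpha_k+\hat\gamma_k\bigl\langle|\mathcal A|\mathcal A\,\mathrm e^{-\mathrm i\nu_k\theta}\bigr\rangle,\qquad 0\le k\le J. \tag{12}$$
The coefficients are $\hat\lambda_0=\kappa+1$, $\hat\gamma_0=-1$ and, for $k\ge1$, $\hat\lambda_k=\kappa-2\gamma_k+h\lambda_k$ and $\hat\gamma_k=\frac43\gamma_k$.

Substitute $|\alpha_0|=1+hW$ and $\alpha_k=h\alpha_0b_k$. Then $\mathcal A=\alpha_0(1+h\mathcal B)$, $\langle|1+h\mathcal B|\rangle=1+O(h^2)$, and
$$|1+h\mathcal B|(1+h\mathcal B)=1+\tfrac h2(3\mathcal B+\bar{\mathcal B})+\tfrac{h^2}8\bigl(3\mathcal B^2+6|\mathcal B|^2-\bar{\mathcal B}^2\bigr)+O(h^3).$$
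This function has mean $1+O(h^2)$. Its coefficient at $\nu_k>0$ is $\frac32hb_k+\frac34h^2Q_k+O(h^3)$. In the time $\tau=ht$, Eq. (12) thus gives
$$\frac{\mathrm db_k}{\mathrm d\tau}=\lambda_kb_k+\gamma_kQ_k(b)+(1+2\gamma_k)Wb_k+O(h),\qquad h\frac{\mathrm dW}{\mathrm d\tau}=-(\kappa+1)W+O(h),$$
independently of $\arg\alpha_0$. By Lemma 4.1 with $\mathcal K'=[-1,1]$, Eq. (12) emulates $Y$ for some small $h$, which is now fixed. Its set $\mathcal K$ depends only on the moduli $|\alpha_k|$, the carrier $\alpha_0$ does not vanish along the solutions, and the readout has the form (8).

*Step 2: choosing a filter.* There is a rational function $G(s)=s^{-1}+O(s^{-3})$ with simple poles at $\mathrm i\nu_0,\dots,\mathrm i\nu_J$, having residues $\hat\gamma_k/(\kappa-\kappa_0)$, whose zeros and other poles lie in $\operatorname{Re}s<0$. To construct it, take
$$G(s)=\frac{(s+1)^J}{\prod_{k=0}^J(s-\mathrm i\nu_k)}\bigl(1+\Gamma(s)\bigr)^N,\qquad \Gamma(s)=\frac{\Pi(s)}{(s+1)^{J+2}},$$
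where $\Pi$ is a polynomial of degree at most $J+1$.

The residue conditions prescribe nonzero values for $(1+\Gamma(\mathrm i\nu_k))^N$. Taking $N$th roots near one, they are met by values $\Pi(\mathrm i\nu_k)=O(1/N)$. The condition at infinity prescribes the coefficient of $s^{J+1}$ in $\Pi$, which is also $O(1/N)$. These $J+2$ data determine $\Pi$ linearly. For large $N$, therefore, $|\Gamma|<1$ on $\operatorname{Re}s\ge0$, as required.

Take a minimal realisation $G(s)=\mathbf c^{\mathrm T}(s-\mathbf M_0)^{-1}\mathbf g$ with
$$\mathbf M_0=\operatorname{diag}(\mathrm i\nu_0,\dots,\mathrm i\nu_J)\oplus\mathbf H,\qquad \mathbf c_k=1,\quad \mathbf g_k=\frac{\hat\gamma_k}{\kappa-\kappa_0}\quad(0\le k\le J),$$
where $\mathbf H$ is Hurwitz. The expansion at infinity gives $\mathbf c^{\mathrm T}\mathbf g=1$ and $\mathbf c^{\mathrm T}\mathbf M_0\mathbf g=0$. Let $\mathbf M_1$ be $\operatorname{diag}(\hat\lambda_0,\dots,\hat\lambda_J)\oplus0$ with one additional entry in position $(0,1)$, chosen so that $\mathbf c^{\mathrm T}\mathbf M_1\mathbf g=0$. This is possible because $\mathbf g_1\neq0$.

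*Step 3: averaging.* For a new small parameter $h$, put $\mathbf M=\mathbf M_0+h\mathbf M_1$ and consider
$$\dot X=\mathbf MX-\kappa|A|X+(\kappa-\kappa_0)|A|A\,\mathbf g,\qquad A=\mathbf c^{\mathrm T}X. \tag{13}$$
Write $X=h(\alpha,\alpha_{\rm s})$ according to the two blocks, and set $\tau=ht$. While these variables stay bounded, $\mathrm d\alpha_{\rm s}/\mathrm d\tau=h^{-1}\mathbf H\alpha_{\rm s}+O(1)$. For $|\alpha_{\rm s}(0)|\le1$, this gives $\alpha_{\rm s}=O(\mathrm e^{-c\tau/h}+h)$ with $c>0$.

The influence of $\alpha_{\rm s}$ on $\alpha$ is consequently $O(h)$ in $L^1$, and Lemma 4.2 applies. The averaged equation is (12), because the off-diagonal entry of $\mathbf M_1$ joins different frequencies and has zero mean. This also confirms the assumed boundedness. The set and the readout of Step 1 are invariant under the rotation. Hence (13) emulates $Y$ for small $h$, on the product of that set with $\{|\alpha_{\rm s}|\le1\}$.

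*Step 4: changing coordinates.* Use $A$ and the coordinates $C$ of $X-A\mathbf g$ in a fixed basis of $\ker\mathbf c^{\mathrm T}$. Since $\mathbf c^{\mathrm T}\mathbf M\mathbf g=0$, the matrix takes the form
$$\mathbf M=\begin{bmatrix}0&\ell^{\mathrm T}\\ d&\mathbf Z\end{bmatrix},$$
and (13) becomes (10). At $h=0$, Cramer's rule gives $\det(s-\mathbf Z)=G(s)\det(s-\mathbf M_0)$, so $\mathbf Z$ is Hurwitz. This property and minimality persist for small $h$.

A left eigenvector of $\mathbf Z$ annihilating $d$ would extend by zero to a left eigenvector of $\mathbf M$ annihilating $\mathbf g$. Hence $(\mathbf Z,d)$ is controllable. Finally, if $A\equiv0$ on $[0,T]$, then $\dot X=\mathbf MX$, and observability forces $X(0)=0$. This contradicts $\alpha_0\ne0$. Compactness gives the positive minimum. ∎

## 5 Conclusions

For unsteered models without micro-damping or viscous terms, satisfying (H) and $\varepsilon\le v_x^2$, knowing the contact pressure to within a fixed uniform tolerance does not limit the complexity of the low-speed motion. Ripples of order $v_x$ suffice to emulate every target flow. Ripples of smaller order, or of small Lipschitz norm, leave certain vehicles stable.

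These are statements about the mathematical model. The emulation is approximate, and no conjugacy is asserted. The constants $M$ and $v_0$ depend on the target and have not been estimated, and the ripple has wavelength close to $2\pi v_x/\omega$. Nothing is therefore claimed about production tyres at ordinary speeds. The case $I_z=ml_1l_2$ and the case of fixed positive micro-damping are not covered.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 2.1

Integration of (4) along characteristics gives
$$w_i(\xi,t)=\begin{cases}\mathrm e^{-\int_0^ta_i}\,w_i(\xi-V_it,0),&\xi>V_it,\\ \mathrm e^{-\int_{t-\xi/V_i}^ta_i}\,u_i(t-\xi/V_i),&\xi<V_it.\end{cases} \tag{14}$$
Extending $p_i$ by zero, it follows that
$$q_i(t)=\mathrm e^{-\int_0^ta_i}\int p_i(\xi+V_it)w_i(\xi,0)\,\mathrm d\xi+V_i\int_0^tp_i(V_i(t-s))\,\mathrm e^{-\int_s^ta_i}u_i(s)\,\mathrm ds. \tag{15}$$
Equations (3) and (15) form a Volterra system for $(v,y,q)$, with bounded kernels and locally Lipschitz nonlinearities. The contraction principle gives a unique maximal continuous solution. It depends continuously on $v(0)$, $y(0)$ and, in the uniform norm, on the integral containing $w_i(\cdot,0)$. For given bounded $v$, the equations for $(y,q)$ are linear with bounded coefficients, which proves the continuation statement.

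Now solve $\partial_tz_i+V_i\partial_\xi z_i=-a_iz_i+u_i$ with $z_i(0,t)=0$. Then $V_i\partial_\xi z_i$ is given by (14), so $z_i$ is continuous in $H^1$ and $C^1$ in $L^2$. Both $\int p_iz_i$ and $2\phi_iy_i$ solve $\dot x=-a_ix+u_i-q_i$ with the same initial value. They coincide, and (2) holds. Continuity in $\mathcal Y$ follows from (14).

If initial states are bounded in $\mathcal Y$ and converge in $\mathcal X$, then the functions $w_i(\cdot,0)$ converge weakly. The translates of $p_i$ form a compact subset of $L^2(0,1)$, so the corresponding integral in (15) converges uniformly in $t$. Hence $v$, $a_i$ and $u_i$ converge locally uniformly in time, and so does $z_i$ in $L^2$. ∎

### A.2 Proof of Theorem 3.1

Define
$$\kappa=\kappa_\star,\qquad \kappa_0=\tfrac13\sum_ik_ie_i^2\phi_i\kappa_i,\qquad \tilde\kappa=\tfrac12\sum_ik_i\tilde e_i^2\phi_i\kappa_i>0.$$
Since $\sum_ik_ie_i^2=1$, the choice of the axle $\star$ gives $0<\kappa_0\le\kappa/3$. Proposition 4.2 supplies $\mathbf Z,d,\ell$, a time $T_0$, a set $\mathcal K_{\rm e}$ and a readout.

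**Step 1: an averaged system with both vibration modes.** For $U=(A,C,\tilde A)$, put
$$\mathsf v_i=e_i\operatorname{Re}A+\tilde e_i\operatorname{Re}\tilde A,\qquad \mathsf y_i=\frac{e_i}\omega\operatorname{Im}A+\frac{\tilde e_i}{\tilde\omega}\operatorname{Im}\tilde A,$$
$$N_i=\phi_i\beta_i|\mathsf v_i|\mathsf y_i-\mathbf 1_{i=\star}\frac{2\operatorname{Im}(\ell^{\mathrm T}C)}{\omega k_\star e_\star}.$$
Let $\mathbf J=\operatorname{diag}(\mathrm i\omega,\mathrm i\omega\mathbf I,\mathrm i\tilde\omega)$ and
$$F(U)=\Bigl(-\mathrm i\omega\sum_ik_ie_iN_i,\ \ \mathbf ZC-\beta_\star|\mathsf v_\star|C+\frac{2\mathsf v_\star}{e_\star}d,\ \ -\mathrm i\tilde\omega\sum_ik_i\tilde e_iN_i\Bigr).$$
On bounded sets, the averaged system of Lemma 4.2 is
$$\begin{aligned}\dot A&=\ell^{\mathrm T}C-\kappa_0|A|A+O(|\tilde A|),\\ \dot C&=\mathbf ZC+dA-\kappa|A|C+O(|\tilde A|),\\ \dot{\tilde A}&=-\tilde\kappa|A|\tilde A+O(|\tilde A|^2).\end{aligned} \tag{16}$$
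The first two lines follow by setting $\tilde A=0$ and using $\langle|\cos|\rangle=2/\pi$, $\langle|\cos|\sin^2\rangle=2/(3\pi)$, and the Lipschitz continuity of $F$.

For the third line, the term containing $C$ has zero mean because $\omega\ne\tilde\omega$. Along $\mathrm e^{\mathbf Js}U$, split $\mathsf v_i=\mathsf v+\tilde{\mathsf v}$ and $\mathsf y_i=\mathsf y+\tilde{\mathsf y}$ into the contributions of the two modes. Then
$$|\mathsf v_i|\mathsf y_i=|\mathsf v|\mathsf y+|\mathsf v|\tilde{\mathsf y}+\operatorname{sgn}(\mathsf v)\,\mathsf y\tilde{\mathsf v}+\bigl(|\mathsf v+\tilde{\mathsf v}|-|\mathsf v|-\operatorname{sgn}(\mathsf v)\tilde{\mathsf v}\bigr)\mathsf y+O(|\tilde A|^2).$$
The bracket is $O(|\tilde A|)$ and vanishes unless $|\mathsf v|\le|\tilde{\mathsf v}|$. For $A\ne0$, this occurs for a fraction $O(|\tilde A|/|A|)$ of the time. Since $\mathsf y=O(|A|)$, that term contributes $O(|\tilde A|^2)$.

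Multiply the first three terms by $\mathrm e^{-\mathrm i\tilde\omega s}$ and average, noting that $\tilde\omega\notin\omega\mathbb Z$. The first gives zero. The factors $|\mathsf v|$ and $\operatorname{sgn}(\mathsf v)\mathsf y$ have frequencies in $2\omega\mathbb Z$, whereas $\tilde{\mathsf y}\mathrm e^{-\mathrm i\tilde\omega s}$ and $\tilde{\mathsf v}\mathrm e^{-\mathrm i\tilde\omega s}$ have frequencies $0$ and $-2\tilde\omega$. The other two means therefore factorise. The third vanishes because $\operatorname{sgn}(\mathsf v)\mathsf y$ has zero mean. The second equals $\frac2\pi|e_i||A|\,\tilde e_i\tilde A/(2\mathrm i\tilde\omega)$, which proves (16).

Start (16) in $\mathcal K_0=\mathcal K_{\rm e}\times\{|\tilde A|\le\varrho\}$. For small $\varrho$, on $[0,T_0]$ one has $|\tilde A|\le2\varrho$, and $(A,C)$ is within $O(\varrho)$ of the solution of (10). Moreover,
$$|\tilde A(T_0)|\le\varrho\exp\Bigl(-\tilde\kappa\int_0^{T_0}|A|\,\mathrm d\tau+O(\varrho)\Bigr).$$
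By the last assertion of Proposition 4.2, $\varrho$ can be fixed so that (16) emulates $Y$ on $\mathcal K_0$, and so that, for some $c_1>0$ and all these solutions,
$$\int_0^{T_0}\bigl(\kappa_i|A|-\beta_i|\tilde e_i||\tilde A|\bigr)\mathrm d\tau\ge2c_1,\qquad i\in\{1,2\}. \tag{17}$$
Choose $M_0$ such that these solutions satisfy $|U|\le M_0-1$. Both $\mathcal K_0$ and the readout are invariant under $\mathrm e^{\mathbf Js}$.

**Step 2: the ripple and the trapping set.** Three parameters remain, to be chosen in the following order: $K\ge1$ large, $h\le1/K$ small, and $\delta\le h^2$ small. The speed is $v_x=h\delta$, and $T=T_0/\delta$. All sufficiently small $\delta$ will be allowed, hence all sufficiently small speeds. Below, the constants in $O(\cdot)$ do not depend on $K$, $h$ or $\delta$.

Put $d_\star=d/(\phi_\star e_\star)$ and
$$f_0(\xi)=\exp\Bigl(\frac{(\mathrm i\omega+\delta\mathbf Z)\xi}{V_\star}\Bigr)d_\star,\qquad f=(1-\xi)f_0,\qquad \rho=-\frac{4\delta^2\operatorname{Im}(\ell^{\mathrm T}f)}{\omega k_\star e_\star V_\star}.$$
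Since $\mathbf Z$ is Hurwitz and $\delta/V_\star=L_\star/h$,
$$\|f_0\|_\infty=O(1),\qquad\|f_0\|_2=O(\sqrt h),\qquad\|\rho\|_\infty=O(\delta/h),\qquad\|\rho'\|_\infty=O(h^{-2}).$$
Also,
$$V_\star f'=(\mathrm i\omega+\delta\mathbf Z)f-V_\star f_0. \tag{18}$$
Take $\chi\in C_c^\infty((0,1);[0,1])$, depending only on $h$, with $\|1-\chi\|_2\le h^2$. Define
$$\hat p=\Bigl(1-\int\chi\rho\Bigr)p_\star^0+\chi\rho.$$
Its integral is one. It is nonnegative for small $\delta$, because $p^0_\star$ has a positive minimum on the support of $\chi$. Once $h$ is fixed, (7) follows.

To a vehicle state associate $U=(A,C,\tilde A)$ by
$$A=\delta^{-1}e^{\mathrm T}\mathbf K(v+\mathrm i\omega y),\qquad C=\int f\,\partial_\xi z_\star=-\int f'z_\star,\qquad \tilde A=\delta^{-1}\tilde e^{\mathrm T}\mathbf K(v+\mathrm i\tilde\omega y).$$
These are bounded linear functionals on $\mathcal X$, and $v_i=\delta\mathsf v_i$, $y_i=\delta\mathsf y_i$. The vehicle readout is that of Proposition 4.2 evaluated at $(A,C)$, so it has the form (8). Set
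$$\mathcal K=\bigl\{U\in\mathcal K_0,\ \ \|\zeta_i\|_\infty\le K\delta,\ \ \|w_i\|_2\le\delta\ \text{ for } i=1,2\bigr\}\subset\mathcal Y.$$
This set is bounded and weakly closed in $\mathcal Y$, and hence compact in $\mathcal X$. Its radius in $\mathcal X$ is $O(Kv_x/h)$.

**Step 3: reduction to the averaged system.** Follow a solution from $\mathcal K$ for $t\le T$, as long as
$$|U|\le M_0,\qquad\|\zeta_i\|_\infty\le2K\delta,\qquad\|w_i\|_2\le2\delta. \tag{19}$$
Then $v_i,y_i,r=O(\delta)$ and $\|z_i\|_\infty=O(K\delta)$. Since $\sqrt\varepsilon\le h\delta$,
$$a_i=\delta\beta_i|\mathsf v_i|+O(h\delta). \tag{20}$$
The original pressure contributes little to $q_i$, since integration by parts gives
$$\int p_i^0w_i=V_i\Bigl(p_i^0(1)z_i(1)-\int(p_i^0)'z_i\Bigr)=O(Kh\delta^2).$$
The functions $(1-\chi)\rho$ and $p_\star-\hat p$ are $O(h\delta)$ in $L^2$, so they contribute $O(h\delta^2)$. Consequently,
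$$q_i=-\mathbf 1_{i=\star}\frac{4\delta^2\operatorname{Im}(\ell^{\mathrm T}C)}{\omega k_\star e_\star}+O(Kh\delta^2). \tag{21}$$
In particular, $q_i=O(\delta^2)$ and $u_i=2\phi_i\delta\mathsf v_i+O(\delta^2)$.

Equation (3) gives
$$\dot A=\mathrm i\omega A-\frac{\mathrm i\omega}\delta\sum_ik_ie_i\bigl(\phi_ia_iy_i+\tfrac12q_i\bigr)+O(h\delta),$$
and likewise for $\tilde A$. Testing (4) against $f$, and using (18) and $f(1)=0$, gives the exact identity
$$\dot C=(\mathrm i\omega+\delta\mathbf Z-a_\star)C+d_\star u_\star-\int f_0w_\star.$$
Its last term is $O(\sqrt h\,\delta)$. With $\tau=\delta t$, Eqs. (20) and (21) now yield
$$\frac{\mathrm dU}{\mathrm d\tau}=\delta^{-1}\mathbf JU+F(U)+O(Kh+\sqrt h).$$
By Lemma 4.2, for fixed $K$ and as $h\to0$,
$$\mathrm e^{-\mathbf J\tau/\delta}U(\tau)-U_{\rm av}(\tau)\to0\quad\text{uniformly}, \tag{22}$$
where $U_{\rm av}$ solves (16) with the same initial value.

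**Step 4: invariance.** Integrating (5) along characteristics, and using (14), gives
$$\|\zeta_i(t)\|_\infty\le\mathrm e^{-\int_0^ta_i}K\delta+2\sup_{[0,t]}|y_i|+\int_0^t|q_i|\le\Bigl(\mathrm e^{-\int_0^ta_i}K+M_1\Bigr)\delta, \tag{23}$$
$$\|w_i(t)\|_2^2\le\mathrm e^{-2\int_0^ta_i}\delta^2+V_i\int_0^tu_i^2\le\Bigl(\mathrm e^{-2\int_0^ta_i}+O(h)\Bigr)\delta^2. \tag{24}$$
The constant $M_1$ is independent of $K$, $h$ and $\delta$. Choose $K>M_1/(1-\mathrm e^{-c_1})$. For small $h$, Eqs. (22)–(24) make every inequality in (19) strict. By Lemma 2.1, the solution and the estimates extend to $[0,T]$.

The solutions $U_{\rm av}$ are uniformly Lipschitz. Hence, as $\delta\to0$,
$$\int_0^{T_0}\bigl|\operatorname{Re}(\mathrm e^{\mathrm i\omega\tau/\delta}A_{\rm av})\bigr|\,\mathrm d\tau-\frac2\pi\int_0^{T_0}|A_{\rm av}|\,\mathrm d\tau\to0$$
uniformly. Together with (17), (20) and (22), this gives $\int_0^Ta_i\ge c_1$ for small $h$. Thus $\|\zeta_i(T)\|_\infty<K\delta$ and $\|w_i(T)\|_2<\delta$.

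By (22) and rotation invariance, the final value of $U$ lies in $\operatorname{int}\mathcal K_0$, the functional $\Lambda_0$ stays away from zero, and (E.3) holds. This also proves (E.1).

**Step 5: the section.** It remains to lift $\mathcal K_0$ continuously into $\mathcal K$. By controllability, the Gramian
$$\mathbf G=\int_0^\infty\mathrm e^{\mathbf Zs}d_\star d_\star^*\mathrm e^{\mathbf Z^*s}\,\mathrm ds$$
is invertible. Given $U=(A,C,\tilde A)$, put $b=\mathbf G^{-1}C$ and
$$z^\sharp(\xi)=\frac{2\delta}{V_\star}\int_0^\xi\operatorname{Re}\bigl(f(s)^*b\bigr)\mathrm ds.$$
Equation (18) shows that $\int_0^\xi f=O(V_\star)$. Hence $\|z^\sharp\|_\infty=O(\delta|U|)$ and $\|V_\star\partial_\xi z^\sharp\|_2=O(\sqrt h\,\delta|U|)$. Furthermore,
$$\int f\,\partial_\xi z^\sharp=\Bigl(\frac\delta{V_\star}\int ff^*\Bigr)b+\Bigl(\frac\delta{V_\star}\int ff^{\mathrm T}\Bigr)\bar b.$$
Substitute $s=\delta\xi/V_\star$. The first matrix is independent of $\delta$ and tends to $\mathbf G$ as $h\to0$. The second contains the factor $\mathrm e^{2\mathrm i\omega s/\delta}$. For fixed $h$, it tends to zero with $\delta$ by the Riemann–Lebesgue lemma.

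Take $v_i=\delta\mathsf v_i$, the deflection $z^\sharp$ on the axle $\star$, and zero deflection on the other axle. Then add a multiple of $\xi$ to each deflection so that $y_i=\delta\mathsf y_i$. These multiples are $O(\delta|U|)$, since $\int p_i\xi$ is bounded below, and they change $C$ by $O(\delta|U|)$.

This defines a real-linear lift of $U$ to a vehicle state. Its composition with the functionals of Step 2 is within $1/2$ of the identity, for small $h$ and then small $\delta$. Precomposing with the inverse of that composition gives an exact linear lift. On $\mathcal K_0$, it satisfies $\|\zeta_i\|_\infty=O(\delta)$ and $\|w_i\|_2=O(\sqrt h\,\delta)$. It takes values in $\mathcal K$ if $K$ was chosen large enough and $h$ small enough. Composing it with the section for (16) proves (E.2). ∎

### A.3 Proof of Corollary 3.1

By Lemma 2.1, the semiflow is continuous on $[0,T]\times\mathcal K$ for the norm of $\mathcal X$. By (8), the readout is Lipschitz on the compact set $\mathcal K$.

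*Property 1.* Take $n=1$ and a target with $N$ hyperbolic sinks. Choose small disjoint closed intervals $J_k$ around them, each forward invariant and mapped into its interior by $\varphi^1$. For small $\eta$, the sets $\mathcal K\cap R^{-1}(J_k)$ satisfy (E.1). Their readouts remain in the disjoint $\eta$-neighbourhoods of the $J_k$.

*Property 2.* Take $n=N$ and $Y(x)=(1-4|x|^2)x$. For small $\eta$, a readout starting on $|x|=1/4$ has norm at least $1/4$ at all multiples of $T$, and norm above $1/8$ at all times. The maps $R\circ\Phi^t\circ\iota$ on $\{|x|\le1/4\}$ form a homotopy starting from the identity. They therefore have degree one over every point of $\{|x|\le1/8\}$.

Thus $R(\Phi^{kT}\mathcal K)$ contains this smaller ball for every $k$. The sets $\Phi^{kT}\mathcal K$ are nested and compact, so the image of their intersection contains it as well. Lipschitz maps do not increase Hausdorff dimension.

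*Property 3.* The map
$$H(x_1,x_2)=\bigl(\tfrac34\cos2\pi x_1-\tfrac1{10}x_2,\ \tfrac1{10}x_1\bigr)$$
is an orientation-preserving diffeomorphism of the plane, and hence isotopic to the identity. It is therefore the return map of a smooth flow on $(\mathbb R/\mathbb Z)\times\mathbb R^2$ whose angle has unit speed. Take a solid torus containing a neighbourhood of the region swept by $[-1,1]^2$ in one turn. Embed it in the interior of $\mathbb B\subset\mathbb R^3$, and extend the field to a target.

Start the vehicle at $\iota(x^{(0)})$, where $x^{(0)}$ ranges over the segment $\{x_2=0,\ |x_1|\le1/2\}$ at angle zero. For small $\eta$, the averaged readout (6) has angular speed near one. Its lifted angle reaches each integer $k\ge1$ before time $2k$, at a point $x^{(k)}$ depending continuously on $x^{(0)}$. By induction, $x^{(k)}\in[-1,1]^2$ and $|x^{(k+1)}-H(x^{(k)})|\le1/20$. Hence
$$\bigl|x_1^{(k+1)}-\tfrac34\cos2\pi x_1^{(k)}\bigr|\le\tfrac3{20}.$$
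If $|x_1^{(k)}|=1/20$, then $x_1^{(k+1)}>1/2$. If $|x_1^{(k)}|=1/2$, then $x_1^{(k+1)}<-1/2$.

Put $J_\pm=\pm[1/20,1/2]$. Any parameter interval on which $x_1^{(k)}$ traverses $J_+$ or $J_-$ thus has subintervals on which $x_1^{(k+1)}$ traverses each of them. All $2^k$ sign sequences of length $k$ occur.

By uniform continuity and transversality, there is a distance $c>0$, independent of $k$, with the following property. If two such $\Phi^T$-orbits stay within $c$ for $2k+2$ steps, their first $k$ crossings differ by less than $1/10$. Orbits with different sign sequences are therefore $(2k+2,c)$-separated, and the entropy is at least $\frac12\log2$. ∎

### A.4 Proof of Proposition 3.1

The proof adds a cross term to the pressure-weighted storage function used in [6, 8]. Put $g=\sqrt{m/I_z}$. By (9), there is $g_1>g$ with $(p_i^0)'\le-g_1L_ip_i^0$ almost everywhere. Define
$$E_0=\tfrac12(mv_y^2+I_zr^2)=\tfrac12v^{\mathrm T}\mathbf W^{-1}v,\qquad E_i=\frac{k_i}8\int p_i^0z_i^2,\qquad y_i^0=\frac12\int p_i^0z_i.$$
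The sum $E=E_0+E_1+E_2$ is equivalent to the squared norm of $\mathcal X$. Moreover, $k_i(y_i^0)^2\le2E_i$ and $F_{yi}=k_iy_i^0+O(c_0v_x\sqrt E)$. Here and below, constants are independent of $v_x$ and of $c_0\le1$.

Let $S=z_1(1,t)^2+z_2(1,t)^2$. Using $|mv_yr|\le gE_0$ and integrating by parts gives, for some $c>0$,
$$\dot E\le gv_xE_0-\sum_{i=1}^2(g_1v_x+2a_i)E_i-cv_xS+O(c_0v_x)E.$$
For $E_\times=(y^0)^{\mathrm T}\mathbf W^{-1}v$, one finds similarly
$$\dot E_\times=2E_0-\sum_{i=1}^2k_i(y_i^0)^2-\sum_{i=1}^2a_iy_i^0(\mathbf W^{-1}v)_i+O(v_x)(E+S).$$
Set $\mathcal V=E-\frac14(g+g_1)v_xE_\times$. For small $v_x$, it lies between $E/2$ and $2E$. In $\dot{\mathcal V}$, the term $O(v_x^2)S$ is absorbed by $-cv_xS$. The friction terms satisfy
$$a_i\bigl(O(v_x)\sqrt{E_0E_i}-2E_i\bigr)\le O(v_x^2)\,a_iE_0.$$
Therefore,
$$\dot{\mathcal V}\le-\tfrac12(g_1-g)v_xE+O\bigl(c_0v_x+v_x^2(1+a_1+a_2)\bigr)E.$$
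Choose a level, independent of $v_x$, that exceeds the values of $\mathcal V$ on the unit ball. On the corresponding sublevel set, $a_1$ and $a_2$ are uniformly bounded. For small $c_0$ and $v_0$, it follows that $\dot{\mathcal V}\le-\frac18(g_1-g)v_x\mathcal V$ there. The sublevel set is thus invariant, the solutions are global by Lemma 2.1, and they decay exponentially. ∎
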